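# A Short Proof That PolyShrink Is Competitive with Bayes Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Stine showed that the divergence risk of their *PolyShrink* mixture is bounded by a linear function of the smallest risk attained by any symmetric, unimodal prior. The bound holds for every sample size and every coefficient vector. We give a short, self-contained proof. The idea is to index each prior by its own risk at the origin. One triangle inequality for square roots of densities then replaces the tail estimates and the five-range case analysis of the original argument. Apart from a monotonicity property, the only tools are the inequalities of Jensen and Cauchy–Schwarz. The mixture, the class of priors and the additive constant 2 are unchanged, and the proved multiplier falls from about 8000 to 16.

*Keywords and phrases:* Bayes expert, divergence, Hellinger affinity, oracle inequality, unimodality.

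## 1. Introduction

Suppose that a response is to be predicted from many orthonormal predictors, an unknown fraction of which matter. The model is

$$Y\sim N(X\beta, I_n),\qquad X^tX=I_p,\qquad 1\le p\le n, \tag{1}$$

where the known error variance has been scaled to 1. The least squares estimator is $b=X^tY\sim N(\beta,I_p)$. It should be shrunk heavily if $\beta$ is sparse and lightly if $\beta$ is dense.

Foster and Stine [6] let a mixture make this choice. Write $\phi_\mu$ for the $N(\mu,1)$ density, put $\phi=\phi_0$, and let

$$g_\epsilon=(1-\epsilon)\phi+\epsilon\psi,\qquad \psi(y)=\frac{\sqrt2}{\pi(2+y^2)} .$$

For a vector argument, set $g_\epsilon(b)=\prod_j g_\epsilon(b_j)$. Their mixture is

$$\tilde g(b)=\sum_{k=1}^K2^{-k}g_{\epsilon_k}(b),\qquad \epsilon_k=2^{k-K-1},\qquad K=1+\lfloor\log_2p\rfloor, \tag{2}$$

and the *PolyShrink* estimator is $b+\nabla\log\tilde g(b)$. The main theorem of [6] says that $\tilde g$ predicts as well, up to constants, as a Bayesian whose symmetric, unimodal prior was chosen with knowledge of $\beta$. Our purpose is to prove this theorem simply.

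Section 2 states the results, and Section 3 relates the argument to earlier work. Sections 4 and 5 present matching lower and upper bounds for one coordinate, which Section 6 combines to prove the main theorem. The appendix proves the two bounds. No result of [6] is assumed.

## 2. Competitive Analysis

Let $\mathcal M$ be the class of symmetric probability distributions $\pi$ on $\mathbb R$ for which $\pi([c-w,c+w])$ is nonincreasing in $c\ge0$, for every $w>0$. An atom at zero is allowed. The *Bayes expert* with prior $\pi$ treats the $\beta_j$ as independent draws from $\pi$ and predicts each $Y_i$ from its predecessors. The product of these predictive densities is the marginal density $P_\pi$ of $Y$. The expected cumulative log-loss relative to the true density $P_\beta$, called the *divergence risk*, is therefore

$$R_n(\beta,P_\pi)=D(P_\beta\parallel P_\pi),\qquad\text{where}\quad D(f\parallel g)=\int f\log\frac fg .$$

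A rotation takes $Y$ to $b$ together with $n-p$ residual coordinates. Under both $P_\beta$ and $P_\pi$, the residuals are standard normal and independent of $b$, so they cancel from the likelihood ratio. Under $P_\pi$, the $b_j$ are independent with density $\phi_\pi(y)=\int\phi(y-t)\,\pi(dt)$. Hence

$$R_n(\beta,P_\pi)=\sum_{j=1}^p d_\pi(\beta_j),\qquad d_\pi(\mu)=D(\phi_\mu\parallel\phi_\pi). \tag{3}$$

A density or sub-density $g$ for $b$ is likewise paired with standard normal residuals, so its risk is $R_n(\beta,g)=D(\phi_{\beta_1}\otimes\cdots\otimes\phi_{\beta_p}\parallel g)$.

We summarize a prior by the number

$$\epsilon(\pi)=\min\{d_\pi(0),\ 1/4\}. \tag{4}$$

The following are Theorems 1 and 2 of [6] with explicit constants. The second is the main result.

**Theorem 1.** *Let*

$$B(\beta,\epsilon)=\sum_{j=1}^p\min\Big\{\beta_j^2+\epsilon,\ \frac1{\beta_j^2}+\log\frac{|\beta_j|}{\epsilon}\Big\}.$$

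*In model (1), for all $n$, all $\beta$ and all $\pi\in\mathcal M$,*

$$R_n(\beta,P_\pi)\ge\tfrac1{25}\,B(\beta,\epsilon(\pi))\qquad\text{and}\qquad R_n(\beta,g_{\epsilon(\pi)})\le2\,B(\beta,\epsilon(\pi)).$$

Here and below, an entry of a minimum that involves division by zero is read as $+\infty$.

**Theorem 2.** *In model (1), for all $n$ and all $\beta$, the mixture (2) satisfies*

$$R_n(\beta,\tilde g)\le 2+16\inf_{\pi\in\mathcal M}R_n(\beta,P_\pi).$$

*Remark.* The mass of $\tilde g$ is $1-2^{-K}$. Normalizing it lowers the risk and leaves the estimator unchanged, so Theorem 2 also holds for the normalized density.

## 3. Connections

The only earlier proof we know is that of Foster and Stine [6]. They index a prior by the tail mass of $\phi_\pi$ beyond the point where that mass reaches $e^2$ times the normal tail. They derive four lower bounds for $d_\pi(\mu)$ and join them over five ranges of $\mu$. The resulting multiplier in Theorem 2 is $2\lambda+12$ with $\lambda=5760\log 2$. One region in their upper bound is checked from a graph. Their computations suggest constants better than those proved either there or here, such as $1/10$ in place of our $1/25$.

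We keep their plan of bounding one coordinate at a time and then paying for one component of the mixture. Our upper bound is essentially the calculation in their Lemma 17, and Section 6 condenses the argument of their Section 6. The new part is the lower bound. With the choice (4), there is no threshold to locate and no tail probability to estimate.

The ingredients of the lower bound are classical. The monotonicity of $d_\pi$, which is Lemma 4 of [6], is a one-dimensional instance of Anderson's inequality [1]. The view of root densities as unit vectors goes back to Bhattacharyya [2], and their use in two-point lower bounds is familiar from Le Cam [8]. Lemma 7 of [6] applies the $L_1$ triangle inequality to the same three densities that we use, but the resulting bound stays below a constant as $\mu$ grows. Working with angles also captures the cost $\log(1/\epsilon)$. The principle that a very small risk at one point forces a large risk elsewhere is that of the constrained risk inequalities of Brown and Low [3] and Duchi and Ruan [4]. Finally, inequality (8) below is a continuous form of the bound $p_i\le1/i$ for decreasing probabilities, used in coding by Wyner [9] and Elias [5]. Foster, Stine and Wyner [7] treat the related coding problem for sequences.

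## 4. Lower Bounds for the Bayes Divergence

Both of our scalar bounds use the function

$$m(\mu,\epsilon)=\min\Big\{\frac{\mu^2}2,\ \log\frac{\mu^2+2}{\epsilon}\Big\},$$

which is nonincreasing in $\epsilon$. Its first entry is the cost of treating $\mu$ as zero. Its second is the cost of declaring the coordinate nonzero and then describing its size.

**Lemma 1.** *For every $\pi\in\mathcal M$ and every $\mu$,*

$$\epsilon(\pi)\le d_\pi(\mu)\qquad\text{and}\qquad m(\mu,\epsilon(\pi))\le12\,d_\pi(\mu).$$

This gives the first half of Theorem 1. Write $\epsilon=\epsilon(\pi)$ and $m=m(\mu,\epsilon)$, and let $B(\mu,\epsilon)$ denote a single summand of $B$. If $m=\mu^2/2$, then $B(\mu,\epsilon)\le2m+\epsilon$. Otherwise $\mu^2/2>m=\log((\mu^2+2)/\epsilon)\ge\log8>1$, so each of $1/\mu^2$ and $\log(|\mu|/\epsilon)$ is at most $m$. In both cases $B(\mu,\epsilon)\le 2m+\epsilon\le25\,d_\pi(\mu)$, and we sum over coordinates.

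## 5. The Mixture Marginal

The normal–Cauchy mixture attains $m$, apart from a small charge for the weight it removes from $\phi$.

**Lemma 2.** *For $0\le\epsilon\le1/2$ and every $\mu$,*

$$D(\phi_\mu\parallel g_\epsilon)\le m(\mu,\epsilon)-\log(1-\epsilon).$$

By convexity, the charge satisfies

$$-\log(1-\epsilon)\le(2\log2)\,\epsilon\le\tfrac32\,\epsilon,\qquad 0\le\epsilon\le1/2. \tag{5}$$

Thus $D(\phi_\mu\parallel g_\epsilon)\le2(\mu^2+\epsilon)$. When $\mu$ and $\epsilon$ are nonzero, the inequality $1-\epsilon\ge\epsilon$ also gives

$$D(\phi_\mu\parallel g_\epsilon)\le\log\frac{\mu^2+2}{\epsilon^2}\le\frac2{\mu^2}+2\log\frac{|\mu|}\epsilon .$$

Summing the smaller of the two bounds over coordinates proves the second half of Theorem 1.

## 6. Proof of Theorem 2

Fix $\pi\in\mathcal M$, and write $\epsilon=\epsilon(\pi)$ and $R=R_n(\beta,P_\pi)$. By (3) and Lemma 1, $p\epsilon\le R$. Let $k$ be the smallest index with $\epsilon_k\ge\epsilon$. It exists because $\epsilon_K=1/2$.

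We have $\tilde g\ge2^{-k}g_{\epsilon_k}$, and Lemma 1 gives $m(\beta_j,\epsilon_k)\le m(\beta_j,\epsilon)\le12\,d_\pi(\beta_j)$. So by Lemma 2,

$$R_n(\beta,\tilde g)\le k\log2+\sum_{j=1}^pD(\phi_{\beta_j}\parallel g_{\epsilon_k})\le 12R+\big[\,k\log2-p\log(1-\epsilon_k)\,\big]. \tag{6}$$

To bound the bracket, note that $p+1\le2^K\le2p$.

If $k=1$, then $\epsilon_k\le1/(p+1)$, and the bracket is at most $\log2+p\log(1+1/p)<2$.

If $k>1$, then $\epsilon_k<2\epsilon$. Hence $p\epsilon_k<2R$ and $2^k=2^{K+1}\epsilon_k<8R$. By (5) and $\log R\le R-1$, the bracket is at most $\log(8R)+3R<2+4R$.

In either case $R_n(\beta,\tilde g)\le2+16R$. Now take the infimum over $\pi$. □

## Appendix: Proofs

Throughout, $Z$ is standard normal and $H=\frac12\log(2\pi e)$ is its entropy, so that

$$D(\phi_\mu\parallel f)=-E\log f(\mu+Z)-H. \tag{7}$$

The divergence $d_\pi(\mu)$ is finite, because $\phi_\pi(y)\ge\pi([-r,r])\,\phi(|y|+r)$ for every $r>0$.

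### A.1. Preliminaries

**Lemma 3.** *For $\pi\in\mathcal M$, the divergence $d_\pi(\mu)$ is a nondecreasing function of $|\mu|$.*

*Proof.* Since $\phi(z)=\int_{|z|}^\infty w\phi(w)\,dw$, we have

$$\phi_\pi(y)=\int_0^\infty\pi([y-w,y+w])\,w\phi(w)\,dw .$$

So $-\log\phi_\pi(y)$ is a nondecreasing function of $|y|$. The law of $|\mu+Z|$ depends only on $|\mu|$ and increases stochastically with it, because for $\mu,w\ge0$,

$$\frac{\partial}{\partial\mu}P(|\mu+Z|>w)=\phi(w-\mu)-\phi(w+\mu)\ge0 .$$

The claim follows from (7). □

### A.2. Lower Bounds

*Proof of Lemma 1.* Write $f=\phi_\pi$, $d=d_\pi(\mu)$, $\delta=d_\pi(0)$ and $\epsilon=\min\{\delta,1/4\}$. Lemma 3 gives $\epsilon\le\delta\le d$, which is the first claim. The second follows from two inequalities.

The first inequality limits the size of $\mu$. By (7) and Jensen's inequality, $e^{-d_\pi(t)}\le e^HEf(t+Z)$, and $Ef(t+Z)$ integrates to 1 in $t$. With Lemma 3, this gives

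$$2|\mu|e^{-d}\le\int_{-|\mu|}^{|\mu|}e^{-d_\pi(t)}\,dt\le e^H .$$

Since $e^{2H}=2\pi e<20$,

$$\mu^2\le5e^{2d}. \tag{8}$$

The second is the triangle inequality for the angles between the unit vectors $\sqrt{\phi_\mu}$, $\sqrt f$ and $\sqrt{\phi_0}$ in $L_2(\mathbb R)$. Let $a_t=\int\sqrt{\phi_tf}$. By Jensen's inequality,

$$a_t=\int\phi_t\exp\Big(-\frac12\log\frac{\phi_t}{f}\Big)\ge e^{-d_\pi(t)/2}.$$

The component of $\sqrt{\phi_t}$ along $\sqrt f$ is $a_t\sqrt f$, and the orthogonal component has squared norm $1-a_t^2\le 1-e^{-d_\pi(t)}\le d_\pi(t)$. Applying Cauchy–Schwarz to the orthogonal components for $t=\mu$ and $t=0$, we obtain

$$e^{-\mu^2/8}=\int\sqrt{\phi_\mu\phi_0}\ \ge\ a_\mu a_0-\sqrt{d\delta}\ \ge\ e^{-d}-\sqrt{d\delta}. \tag{9}$$

If $\mu^2\le24d$, then $m(\mu,\epsilon)\le\mu^2/2\le12d$ and we are done. Otherwise (9) gives

$$\sqrt{d\delta}>e^{-d}-e^{-3d}=2e^{-2d}\sinh d\ge2d\,e^{-2d}.$$

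In particular $d>0$. Squaring and dividing by $d$ yields

$$d\ \ge\ \delta\ >\ 4d\,e^{-4d}.$$

The outer terms show that $e^{-4d}<1/4$. Then $4d>1$, so also $e^{-4d}<\delta$. Together these say that $1/\epsilon<e^{4d}$. Moreover $e^{6d}>4^{3/2}=8$, so (8) gives $\mu^2+2\le7e^{2d}<e^{8d}$. Therefore

$$m(\mu,\epsilon)\le\log\frac{\mu^2+2}{\epsilon}<8d+4d=12d. \qquad\square$$

### A.3. Upper Bounds

*Proof of Lemma 2.* From $g_\epsilon\ge(1-\epsilon)\phi$ we get $D(\phi_\mu\parallel g_\epsilon)\le\mu^2/2-\log(1-\epsilon)$. For $\epsilon>0$ we also use $g_\epsilon\ge\epsilon\psi$. Since $E[1/\psi(\mu+Z)]=\pi(\mu^2+3)/\sqrt2$, equation (7) and Jensen's inequality give

$$D(\phi_\mu\parallel g_\epsilon)\le\log\frac{\pi(\mu^2+3)}{\sqrt2\,\epsilon}-H=\log\Big(\sqrt{\frac{\pi}{4e}}\cdot\frac{\mu^2+3}{\epsilon}\Big)\le\log\frac{\mu^2+2}{\epsilon},$$

because $\sqrt{\pi/(4e)}<2/3$. As $-\log(1-\epsilon)\ge0$, the two bounds imply the lemma. □
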